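# Superlinearly convergent secant methods and a characterization of Asplund spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study metrically regular generalized equations $f(x)+F(x)\ni0$, where $f:X\to Y$ is continuously differentiable and a known linear operator differs from $Df$ at the nearby solutions by a small compact operator. We prove that this class admits a locally q-superlinearly convergent deterministic method that evaluates $f$ only at its iterates if and only if $X$ is an Asplund space. If $X$ is Asplund, $Y$ is separable with the bounded approximation property and $Df$ is Hölder continuous, such a method is given by a secant update whose operators converge in norm. This covers $L^p(0,1)$, $1<p<\infty$. If $X$ is not Asplund, every bounded update rule that does not use $F$ converges only linearly on some strongly regular problem with linear $f$. For equations that are small compact perturbations of the identity, two evaluations per step suffice in every Banach space.

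**Keywords.** Generalized equation, secant update, metric regularity, q-superlinear convergence, Dennis–Moré condition, Asplund space.

**AMS Subject Classification (2020).** Primary: 65J15. Secondary: 49J53, 46B22, 90C53.

## 1 Introduction

Our subject is the solution of the generalized equation

$$f(x)+F(x)\ni0 \tag{1}$$

by methods that use values of $f$ but not its derivative. Here $X$ and $Y$ are real Banach spaces, $f:X\to Y$ is continuously Fréchet differentiable, and $F:X\rightrightarrows Y$ has closed graph. The quasi-Newton iteration for (1) is

$$f(x_k)+B_k(x_{k+1}-x_k)+F(x_{k+1})\ni0,\qquad k=0,1,\dots, \tag{2}$$

with bounded linear operators $B_k$. Write $s_k=x_{k+1}-x_k$ and $y_k=f(x_{k+1})-f(x_k)$. A rule for choosing the $B_k$ is a *secant update* if $B_{k+1}s_k=y_k$. The local analysis of (2) rests on the following property.

**Definition 1.1** (metric regularity). *A mapping $H:X\rightrightarrows Y$ is metrically regular at $\bar x$ for $0$ with constant $\lambda>0$ if $0\in H(\bar x)$ and*

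$$d(x,H^{-1}(y))\le\lambda\,d(y,H(x))\quad\text{for all }(x,y)\text{ near }(\bar x,0). \tag{3}$$

Aragón Artacho, Belyakov, Dontchev and López [3] proved in Banach spaces that (2) has q-linearly convergent sequences when $f+F$ is metrically regular, $B_0$ is close to $Df(\bar x)$, and the update has bounded deterioration. Their example of such an update, that of Broyden [5], needs a Hilbert space. There they obtained q-superlinear convergence under Hilbert–Schmidt conditions and strong metric subregularity. For equations in Hilbert spaces, Sachs [23] had treated a Hilbert–Schmidt initial error $B_0-Df(\bar x)$, and Griewank [14] and Kelley and Sachs [19] a compact one. Hwang and Kelley [15] worked in Banach spaces that carry a continuous inner product. Later extensions of [3] address nonsmooth and constrained problems [1, 2].

The criterion for q-superlinear convergence is the Dennis–Moré condition [8],

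$$\|(B_k-Df(x^*))s_k\|=o(\|s_k\|), \tag{4}$$

where $x^*$ is the limit of the iterates. It is known to be sufficient for strongly subregular generalized equations in any Banach space [6, 11]. Those theorems assume (4), however, and do not say how to achieve it. This leaves the question of the spaces in which superlinearly convergent secant methods exist at all. We show that the answer is a class familiar from variational analysis.

**Definition 1.2** (Asplund space). *A Banach space is Asplund if each of its separable subspaces has a separable dual.*

Reflexive spaces and $c_0$ are Asplund. The spaces $\ell_1$, $L^1(0,1)$, $L^\infty(0,1)$ and $C[0,1]$ are not. Our convergence theorems use two assumptions.

**(A)** The mapping $f+F$ is metrically regular at $\bar x$ for $0$ with constant $\lambda$.

**(B)** The operator $B_0-Df(x)$ is compact for every solution $x$ of (1) near $\bar x$.

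For an isolated solution, (B) concerns $\bar x$ alone.

In Section 3 we construct a secant update when $X$ is Asplund and $Y$ is separable with the bounded approximation property. Theorem 3.3 shows that it converges locally and q-superlinearly under (A) and (B), provided that $Df$ is Hölder continuous and $\lambda\|B_0-Df(\bar x)\|$ is small. No inner product on $X$ or $Y$ is used, and the solution need not be isolated. In Section 4 we remove the assumption on $Y$ and the Hölder condition. The resulting method (Theorem 4.2) solves several subproblems per iteration but still evaluates $f$ once.

Section 5 proves two converses for spaces that are not Asplund. First, no deterministic method that sees $f$ only at its iterates is locally q-superlinear on all $C^1$ equations that are small compact perturbations of the identity (Theorem 5.3). Second, no bounded update rule that ignores $F$ is even r-superlinear on all strongly regular problems with linear $f$ and small rank-one initial error. This holds however many evaluations the rule makes in each step (Theorem 5.4). Theorem 5.5 collects the equivalences. Section 2 contains the tools, and Section 6 gives two examples.

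Cost is measured here in evaluations of $f$. Our methods store all past steps, and we make no claim about their arithmetic cost. The smallness constants are not optimized and are more restrictive than the bound $1/(2\lambda)$ in [3].

We end with notation. The space of bounded linear operators is $\mathcal L(X,Y)$, the closed ball of radius $a$ around $x$ is $\mathbb B_a(x)$, and $\mathbb B^*$ is the closed unit ball of $X^*$. A sequence $x_k\to x^*$ converges *q-superlinearly* if $\|x_{k+1}-x^*\|\le\varepsilon_k\|x_k-x^*\|$ for large $k$, with $\varepsilon_k\to0$. It converges *r-superlinearly* if $\|x_k-x^*\|^{1/k}\to0$. Our methods stop when they produce a zero step, and the sequence is then regarded as constant. For nonzero steps we put

$$u_k=\frac{s_k}{\|s_k\|},\qquad z_k=\frac{y_k-B_0s_k}{\|s_k\|}.$$

If $\|s_{k+1}\|=o(\|s_k\|)$, then $x_k$ has a limit $x^*$ and $\|x_k-x^*\|/\|s_k\|\to1$, so the convergence is q-superlinear.

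## 2 Preliminaries

We use the following classical theorem [20, 24]; see also [9, Section I.5].

**Theorem 2.1.** *A Banach space $X$ is Asplund if and only if every nonempty weak\* compact subset of $X^*$ has nonempty relatively weak\* open subsets of arbitrarily small norm diameter.*

Finite products of Asplund spaces are Asplund. If $E$ has finite dimension $d$, then $\mathcal L(X,E)$ is isomorphic to $(X^d)^*$, with pointwise convergence as its weak\* topology on bounded sets. So Theorem 2.1 applies to $\mathcal L(X,E)$.

**Lemma 2.2** (convergent selection). *Let $X$ be Asplund, let $E$ be finite-dimensional, and let $V$ be a closed ball in $\mathcal L(X,E)$. One can assign to every nonempty weak\* compact set $W\subset V$ a point $c(W)\in W$ so that $c(W_k)$ converges in norm whenever $W_0\supset W_1\supset\cdots$.*

The construction is the slicing selection of Ghoussoub, Maurey and Schachermayer [13]. Ordinals are used in a similar way to force convergence in the games of [10] and in online learning [4].

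*Proof.* Fix $i\ge1$. Define weak\* compact sets $V_\alpha$ by transfinite recursion, starting from $V_0=V$. If $V_\alpha\neq\emptyset$, obtain $V_{\alpha+1}$ by removing a nonempty relatively open subset of diameter at most $1/i$. At limit ordinals take intersections. These sets are eventually empty.

By compactness, the first ordinal at which they miss $W$ is a successor, say $\alpha_i(W)+1$. Put $S_i(W)=W\cap V_{\alpha_i(W)}$. This set is nonempty and weak\* compact, and its diameter is at most $1/i$. Let $c(W)$ be the unique point common to all the sets $S_i\circ\dots\circ S_1(W)$.

Suppose that $W_k$ is eventually decreasing. Then the ordinals $\alpha_i(W_k)$ are eventually nonincreasing, hence eventually constant, so $S_i(W_k)$ is eventually decreasing. By induction, so is $S_i\circ\dots\circ S_1(W_k)$ for each $i$. Thus a tail of $c(W_k)$ lies in a set of diameter at most $1/i$. $\square$

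We apply the lemma only to convex sets. When $X$ is uniformly smooth, as is $L^p$ for $1<p<\infty$, no ordinals are needed. Fix a basis $e_l^*$ of $E^*$ and let $c(W)$ minimize the Frobenius-type expression $\sum_l\|e_l^*\circ A\|^2$ over $A\in W$. Its square root is a uniformly convex norm, and for such a norm the minimal points of decreasing bounded closed convex sets converge.

The next lemma is a version of the Lyusternik–Graves theorem, close to [3, Theorem 2.2].

**Lemma 2.3** (perturbed metric regularity). *Under* (A) *there is $a>0$ with the following property. Let $\tilde f:X\to Y$ be continuous and affine with $\|D\tilde f-Df(\bar x)\|\le1/(4\lambda)$. Let $v\in F(x)$, and suppose that $\|x-\bar x\|$, $\|v+f(\bar x)\|$ and $\|\tilde f(x)+v\|$ are at most $a$. Then*

$$d\big(x,(\tilde f+F)^{-1}(0)\big)\le2\lambda\|\tilde f(x)+v\|.$$

*Proof.* Put $H=f+F$, $h=\tilde f-f$ and $r=\tilde f(x)+v$. We may assume $r\ne0$. Choose $\rho>0$ so that (3) holds on $\mathbb B_\rho(\bar x)\times\mathbb B_\rho(0)$ and $\|Df-Df(\bar x)\|\le1/(12\lambda)$ on $\mathbb B_\rho(\bar x)$. On this ball $h$ has Lipschitz constant $1/(3\lambda)$.

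Let $\xi_0=x$, so that $d(-h(\xi_0),H(\xi_0))\le\|r\|$. Using (3), choose successively $\xi_{i+1}\in H^{-1}(-h(\xi_i))$ with

$$\|\xi_{i+1}-\xi_i\|\le\tfrac65\lambda\left(\tfrac25\right)^i\|r\|.$$

The induction continues because

$$d(-h(\xi_{i+1}),H(\xi_{i+1}))\le\|h(\xi_{i+1})-h(\xi_i)\|\le\left(\tfrac25\right)^{i+1}\|r\|.$$

Moreover $\|\xi_i-x\|\le2\lambda\|r\|$ and $\|h(\xi_i)\|\le\|f(x)+v\|+2\|r\|$, so these points stay in the required balls if $a$ is small. Since the graph of $F$ is closed, the limit of $\xi_i$ lies in $(\tilde f+F)^{-1}(0)$. $\square$

Call a solution $x'$ of an inclusion *almost nearest to $x$* if $\|x'-x\|$ is at most twice the distance from $x$ to the solution set. Under the hypotheses of Lemma 2.3 such solutions exist, and each of them satisfies

$$\|x'-x\|\le4\lambda\|\tilde f(x)+v\|. \tag{5}$$

In (2) we always take $x_{k+1}$ almost nearest to $x_k$. Suppose that $\|B_0-Df(\bar x)\|\le1/(4\lambda)$. Lemma 2.3, applied at $(\bar x,-f(\bar x))$, shows that the first step exists for $x_0$ near $\bar x$ and that

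$$\|s_0\|\le2\|x_0-\bar x\|+4\lambda\|f(x_0)+B_0(\bar x-x_0)-f(\bar x)\|\to0\quad\text{as }x_0\to\bar x. \tag{6}$$

## 3 A secant update in Asplund spaces

In this section $X$ is Asplund, and $Y$ is separable and has the bounded approximation property. By [18, 22], the assumption on $Y$ means that it is isomorphic to a complemented subspace of a space with a Schauder basis.

In a Hilbert space, an operator known on a subspace can be extended by zero on the orthogonal complement. This is the idea behind projected updates [12]. The following proposition is our substitute for it.

**Proposition 3.1.** *There is a constant $b\ge1$, depending only on $Y$, with the following property. To each linear map $L:Z\to Y$ on a finite-dimensional subspace $Z\subset X$ one can assign a compact extension $\Phi(L)\in\mathcal L(X,Y)$ so that:*

(i) *$\|\Phi(K|_Z)\|\le b\|K\|$ for every $K\in\mathcal L(X,Y)$;*

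(ii) *$\Phi(K|_{Z_k})$ converges in norm whenever $K$ is compact and $Z_0\subset Z_1\subset\cdots$.*

*Proof.* It suffices to treat a space $Y$ with a basis, since in general we may embed $Y$, extend, and project back. Let $P_n$ be the basis projections, with $P_0=0$, and let $\beta=\sup_{n,n'}\|P_{n'}-P_n\|$.

Denote by $|L|$ the infimum of the norms of all extensions of $L$ to $X$. Since $Z$ is finite-dimensional and hence complemented, $|L|<\infty$ and $|(I-P_n)L|\to0$. For $m\in\mathbb Z$ put

$$n_m=\min\{n\ge0:\ |(I-P_n)L|<2^{-m}\},\qquad Q_m=P_{n_{m+1}}-P_{n_m}.$$

Then $n_m\le n_{m+1}$, and $Q_m=0$ unless $2^{-m}\le2|L|$. Define

$$W_m=\{A\in\mathcal L(X,Q_mY):\ A|_Z=Q_mL,\ \|A\|\le\beta2^{-m}\}.$$

This set is convex and weak\* compact. It contains $Q_mA'$ for any extension $A'$ of $(I-P_{n_m})L$ with $\|A'\|<2^{-m}$. Fix in advance a selection $c$ from Lemma 2.2 for each of the countably many balls that can occur here, and set

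$$\Phi(L)=\sum_{m\in\mathbb Z}c(W_m).$$

The terms have finite rank, and their norms add up to at most $4\beta|L|$. On $Z$ the partial sums equal $P_{n_m}L$, and these converge to $L$. This proves (i) with $b=4\beta$.

Now let $L=K|_{Z_k}$ with $K$ compact. The number $|(I-P_n)L|$ is nondecreasing in $k$. It is bounded by $\|(I-P_n)K\|$, which tends to zero as $n\to\infty$. Hence each $n_m$ is nondecreasing and bounded in $k$, and so eventually constant. Once $n_m$ and $n_{m+1}$ are constant, $W_m$ decreases with $k$, and $c(W_m)$ converges by Lemma 2.2. The $m$th term has norm at most $\beta2^{-m}$ and vanishes if $2^{-m}>2\|K\|$. Dominated convergence gives (ii). $\square$

The secant data of a nonlinear function need not come from a linear operator. We therefore give each step an extra coordinate, which absorbs its linearization error.

Let $\hat X=X\oplus_2\ell_2$, and let $e_0,e_1,\dots$ be the unit vectors of $\ell_2$. The space $\hat X$ is Asplund, and it is uniformly smooth if $X$ is. The vectors $(u_j,e_j)$ are linearly independent, so

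$$L_k(u_j,e_j)=z_j,\qquad0\le j<k,$$

defines a linear map on their span. Choose $u_j^*\in\mathbb B^*$ with $u_j^*(u_j)=1$. With $\Phi$ from Proposition 3.1 for the space $\hat X$, our update is

$$B_kx=B_0x+\Phi(L_k)\big(x,\ u_{k-1}^*(x)\,e_{k-1}\big),\qquad k\ge1. \tag{7}$$

It depends only on $B_0$ and the pairs $(s_j,y_j)$ with $j<k$. Taking $x=u_{k-1}$ gives $B_ks_{k-1}=y_{k-1}$, so it is a secant update.

**Proposition 3.2.** *Let $s_j\ne0$ and $y_j$ be arbitrary, let $A\in\mathcal L(X,Y)$, and put $\eta_j=(y_j-As_j)/\|s_j\|$. Then the update* (7) *satisfies*

$$\|B_k-B_0\|\le\sqrt2\,b\Big(\|A-B_0\|^2+\sum_{j<k}\|\eta_j\|^2\Big)^{1/2}. \tag{8}$$

*If $A-B_0$ is compact and $\sum_j\|\eta_j\|^2<\infty$, then $B_k$ converges in norm and $\|(B_k-A)s_k\|=o(\|s_k\|)$.*

*Proof.* The operator $(x,\omega)\mapsto(A-B_0)x+\sum_{j<k}\omega_j\eta_j$ on $\hat X$ extends $L_k$. Thus (8) follows from Proposition 3.1(i) and the Cauchy–Schwarz inequality.

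Under the additional assumptions, $(x,\omega)\mapsto(A-B_0)x+\sum_{j\ge0}\omega_j\eta_j$ is compact and extends every $L_k$. By Proposition 3.1(ii), $\Phi(L_k)$ converges in norm to a compact operator $(x,\omega)\mapsto Tx+N\omega$. The limit satisfies $Tu_j+Ne_j=z_j$ for all $j$. Since $e_j\to0$ weakly, $Ne_j\to0$ in norm. Therefore $B_k\to B_0+T$, and

$$(B_0+T-A)u_j=\eta_j-Ne_j\to0.$$

These two limits give the last assertion. $\square$

**Theorem 3.3.** *Let $X$ be Asplund and let $Y$ be separable with the bounded approximation property. Assume* (A) *and* (B)*, let $Df$ be Hölder continuous around $\bar x$, and suppose that*

$$\|B_0-Df(\bar x)\|<\frac1{24b\lambda}.$$

*Then for every $x_0$ near $\bar x$, the iteration* (2) *with the update* (7) *and almost nearest solutions is well defined. Every sequence so generated converges q-superlinearly to a solution $x^*$ of* (1)*. If the iteration does not stop, then $B_k$ converges in norm and* (4) *holds.*

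*Proof.* Put $\delta=1/(24b\lambda)$. Choose a closed ball $U$ around $\bar x$ on which $\|Df-B_0\|\le\delta$ and $Df$ is Hölder continuous, with exponent $\alpha$ and constant $\Lambda$. Take $U$ so small that (B) applies to all solutions in it. By (6), we can make $\|s_0\|$ as small as we wish by taking $x_0$ near $\bar x$. A zero step means that a solution has been reached, so assume that none occurs.

We show by induction that $s_k$ exists and $\|s_k\|\le\|s_{k-1}\|/2$. Suppose that this holds before step $k\ge1$. Then $x_0,\dots,x_k$ lie within $2\|s_0\|$ of $x_0$, and hence in $U$. For $j<k$, the segment $[x_j,x_{j+1}]$ lies within $2\|s_j\|$ of $x_k$. With $A=Df(x_k)$ we obtain

$$\|\eta_j\|\le\Lambda(2\|s_j\|)^\alpha\le\Lambda(2^{1-j}\|s_0\|)^\alpha. \tag{9}$$

If $\|s_0\|$ is small enough, independently of $k$, then $\sum_{j<k}\|\eta_j\|^2\le\delta^2$. By (8),

$$\|B_i-Df(x)\|\le2b\delta+\delta\le\frac1{8\lambda}\qquad(0\le i\le k,\ x\in U).$$

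The vector $v_k=-f(x_{k-1})-B_{k-1}s_{k-1}$ belongs to $F(x_k)$, and

$$\|f(x_k)+v_k\|=\|y_{k-1}-B_{k-1}s_{k-1}\|\le\frac{\|s_{k-1}\|}{8\lambda}.$$

Lemma 2.3 therefore applies at $(x_k,v_k)$ with $\tilde f=f(x_k)+B_k(\cdot-x_k)$. It gives the existence of $s_k$ and, by (5),

$$\|s_k\|\le4\lambda\|y_{k-1}-B_{k-1}s_{k-1}\|\le\tfrac12\|s_{k-1}\|. \tag{10}$$

This completes the induction.

It follows that $x_k\to x^*\in U$ and $v_k\to-f(x^*)$, so $x^*$ solves (1). Estimate (9) also holds with $A=Df(x^*)$, and $A-B_0$ is compact by (B). Proposition 3.2 gives the convergence of $B_k$ and (4). Hence $\|y_k-B_ks_k\|=o(\|s_k\|)$, and (10) yields $\|s_{k+1}\|=o(\|s_k\|)$. $\square$

## 4 Convergence without further assumptions on $Y$ and $Df$

We now allow any Banach space $Y$ and any continuous derivative. The method predicts the change of $f-B_0$ along a trial step from the past step that is closest to it in the weak topology. Of two candidate steps, it takes the one about which less is known.

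To measure weak closeness we need a supply of functionals. The next lemma provides a form of the Asplund generators of Cúth and Fabian [7].

**Lemma 4.1.** *Let $X$ be Asplund. One can assign to each finite set $C\subset X$ a nonempty countable set $\Psi(C)\subset\mathbb B^*$ with the following property. If $C_0\subset C_1\subset\cdots$ and $Z$ is the closed span of their union, then the restrictions to $Z$ of the functionals in $\bigcup_k\Psi(C_k)$ are norm dense in the unit ball of $Z^*$.*

*Proof.* Let $\Psi(C)$ consist of the points $c(W)$, where $W$ ranges over the nonempty sets

$$\{\psi\in\mathbb B^*:\ \psi(x)\in J_x\text{ for all }x\in C\}$$

and the $J_x$ are compact intervals with rational endpoints. Given $\varphi\in\mathbb B^*$, choose decreasing sets $W_k$ of this form for $C_k$, with intervals shrinking to the values $\varphi(x)$. By Lemma 2.2, $c(W_k)$ converges in norm, and the limit agrees with $\varphi$ on $Z$. The Hahn–Banach theorem finishes the proof. $\square$

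Let $C_k$ be the finite set of all trial steps $d_i$, defined below, that were computed before iteration $k$. By a diagonal enumeration, list $\bigcup_k\Psi(C_k)$ as $\psi_0,\psi_1,\dots$, so that $\psi_k$ is available at the start of iteration $k$. If $X^*$ is separable, any fixed dense sequence in $\mathbb B^*$ can be used instead. Put

$$|x|_k=\sum_{i\le k}2^{-i}|\psi_i(x)|.$$

For $k\ge1$ and $d\ne0$ define

$$\nu_k(d)=\min_{0\le j<k}\left\{\Big|\frac d{\|d\|}-u_j\Big|_k+\frac1{j+1}\right\},\qquad M_k(d)=\|d\|\,z_j,$$

where $j$ in the second formula is the least minimizing index. For all $k\ge0$ set $\nu_k(0)=0$ and $M_k(0)=0$. Iteration $k$ is as follows.

1. Put $d_0=0$. For $i=0,1,\dots$, let $x_k+d_{i+1}$ be a solution, almost nearest to $x_k+d_i$, of
$$f(x_k)+B_0(x-x_k)+M_k(d_i)+F(x)\ni0. \tag{11}$$
Put $t_k=\|d_1\|$. If $t_k=0$, then $x_k$ solves (1) and the method stops. If $k=0$, compute only $d_1$ and take $s_0=d_1$.
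2. If $k\ge1$, end the loop at the first $i=n\ge1$ for which $n=k$ or $\|d_{n+1}-d_n\|>3^{-n}t_k$.
3. Take $s_k=d_l$, where $l\in\{n-1,n\}$ maximizes $\nu_k(d_l)$, with $l=n$ in case of a tie.

Since $\nu_k(d)>0$ for $d\neq0$, we have $l\ge1$. The function $f$ is evaluated only at the iterates. Each step satisfies (2) with the operator $B_0+\|s_k\|^{-1}u_k^*(\cdot)M_k(d_{l-1})$, a rank-one modification of $B_0$. Unlike (7), this operator depends on $F$.

**Theorem 4.2.** *Let $X$ be Asplund and let $Y$ be any Banach space. Assume* (A) *and* (B)*, and suppose that*

$$\|B_0-Df(\bar x)\|<\frac1{24\lambda}.$$

*Then for every $x_0$ near $\bar x$ the method above is well defined, and every sequence it generates converges q-superlinearly to a solution of* (1).

*Proof.* Put $\delta=1/(24\lambda)$. Choose a closed ball $U$ around $\bar x$ on which $\|Df-B_0\|\le\delta$ and in which (B) applies. Write

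$$\Delta_k(d)=f(x_k+d)-f(x_k)-B_0d.$$

As long as the points involved lie in $U$, both $\|\Delta_k(d)\|$ and $\|M_k(d)\|$ are at most $\delta\|d\|$. For $k=0$ we put $n=l=1$. We may assume that the method does not stop.

*Linear convergence.* The stopping test gives

$$\|d_i-d_{i-1}\|\le3^{1-i}t_k,\qquad\tfrac12t_k\le\|d_i\|\le\tfrac32t_k\qquad(1\le i\le n). \tag{12}$$

For these $i$, the vector $w_i=-f(x_k)-B_0d_i-M_k(d_{i-1})$ belongs to $F(x_k+d_i)$. The residual of the pair $(x_k+d_i,w_i)$ in (11) is $M_k(d_i)-M_k(d_{i-1})$, which has norm at most $3\delta t_k$. Lemma 2.3 gives the existence of $d_{i+1}$, with

$$\|d_{i+1}-d_i\|\le4\lambda\|M_k(d_i)-M_k(d_{i-1})\|. \tag{13}$$

Likewise, $f(x_{k+1})+w_l=\Delta_k(d_l)-M_k(d_{l-1})$ has norm at most $3\delta t_k$. Hence the first subproblem of the next iteration is solvable, and

$$t_{k+1}\le12\lambda\delta t_k=t_k/2.$$

By induction, all pairs $(x_k+d_i,w_i)$ stay within a fixed multiple of $t_0$ of $(x_0,-f(x_0))$. In view of (6), these applications of Lemma 2.3 are justified and the points remain in $U$, provided that $x_0$ is near $\bar x$. Thus $x_k$ converges to some $x^*\in U$. Since $f(x_{k+1})+w_l\to0$, this point solves (1). The operator $K=Df(x^*)-B_0$ is compact, and $\|K\|\le\delta$.

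*Accuracy of the predictions.* We first show that $\nu_k(s_k)\to0$. Otherwise $\nu_k(s_k)>2\varepsilon$ for some $\varepsilon>0$ and infinitely many $k$. Any two large such indices $j<k$ satisfy $|u_k-u_j|_k>\varepsilon$. This is impossible, because the unit ball of $X$ is totally bounded for the seminorm $\sum_{i\ge0}2^{-i}|\psi_i(\cdot)|$.

Let $d$ be either $d_{n-1}$ or $d_n$ at iteration $k$. We claim that, as $k\to\infty$,

$$\Delta_k(d)=Kd+o(t_k),\qquad M_k(d)=Kd+o(t_k). \tag{14}$$

The first relation follows from the continuity of $Df$. For the second we may assume $d\ne0$. The choice of $l$ gives $\nu_k(d)\le\nu_k(s_k)\to0$. So the minimizing index $j$ tends to infinity, and $p_k=d/\|d\|-u_j$ satisfies $\psi_i(p_k)\to0$ for each $i$.

The vectors $p_k$ are bounded and lie in the closed span of all trial steps. By Lemma 4.1 they tend weakly to zero, so $Kp_k\to0$ in norm. Also $z_j-Ku_j\to0$, by the continuity of $Df$. This proves (14).

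*Superlinear convergence.* Combining (12), (13) and (14), we get

$$\|d_{n+1}-d_n\|\le4\lambda\delta\,3^{1-n}t_k+o(t_k)=\tfrac12\,3^{-n}t_k+o(t_k).$$

The stopping test now forces $n\to\infty$ as $k\to\infty$. By (12), $\|d_n-d_{n-1}\|=o(t_k)$.

In the first subproblem of iteration $k+1$, the pair $(x_k+d_n,w_n)$ has residual

$$\Delta_k(d_l)-M_k(d_{n-1})=K(d_l-d_{n-1})+o(t_k)=o(t_k).$$

By Lemma 2.3, the solution set of that subproblem is within $o(t_k)$ of $x_k+d_n$, and hence of $x_{k+1}$. Thus $t_{k+1}=o(t_k)$, and (12) gives $\|s_{k+1}\|=o(\|s_k\|)$. $\square$

For equations, a second evaluation in each step makes the geometry of $X$ irrelevant. Let $\mathcal E_\varepsilon$, for $0<\varepsilon<1$, be the class of functions $f=I-g$ such that $g:X\to X$ is continuously differentiable and $Dg(x)$ is compact with $\|Dg(x)\|\le\varepsilon$ for all $x$. Each such $f$ has exactly one zero $\bar x$.

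**Proposition 4.3.** *In every Banach space there is a method that evaluates $f$ at each iterate and at one further point per step, and converges q-superlinearly from every starting point for every $f\in\mathcal E_{1/8}$.*

*Proof.* Put $r_k=\|f(x_k)\|$ and stop if $r_k=0$. Otherwise let $x_k'=x_k-f(x_k)$ and $p_k=f(x_k')/r_k$. Take $x_1=x_0'$. For $k\ge1$, choose $j<k$ to minimize

$$\|p_k-p_j\|+\frac1{j+1}+\frac1{k-j},$$

and set $x_{k+1}=x_k'+(r_k/r_j)(x_k'-x_j')$.

Write $\rho_k=\|x_k-\bar x\|$. Then $\|x_k'-\bar x\|\le\rho_k/8$ and $\frac78\rho_k\le r_k\le\frac98\rho_k$. By induction,

$$\rho_{k+1}\le\left(\tfrac18+\tfrac97\cdot\tfrac14\right)\rho_k\le\tfrac12\rho_k.$$

Let $K=Dg(\bar x)$ and $q_k=(x_k'-\bar x)/r_k$. We have

$$q_k=K(x_k-\bar x)/r_k+o(1),\qquad p_k=(I-K)q_k+o(1).$$

So $\{p_k\}$ is relatively compact. Every subsequence therefore has a convergent subsequence, along which the minimum above tends to zero. Hence the minimum tends to zero along the whole sequence.

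It follows that $j\to\infty$ and $k-j\to\infty$. Since $I-K$ is invertible, also $q_k-q_j\to0$. Finally,

$$\frac{x_{k+1}-\bar x}{r_k}=q_k-q_j+\frac{x_k'-\bar x}{r_j}\to0.\qquad\square$$

## 5 Necessity of the Asplund property

The proofs in this section choose the problem in response to the method, as in the resisting-oracle arguments of complexity theory [21]; see [17] for a recent application to fixed points. Here we need a single problem on which the method fails infinitely often, from starting points arbitrarily close to the solution.

**Lemma 5.1.** *Suppose that $X$ is not Asplund, and let $\varepsilon>0$. There are $\sigma>0$ and a nonempty set $\Omega\subset\frac\varepsilon2\mathbb B^*$ with the following property. For each $\varphi\in\Omega$ and each finite set $C\subset X$, there are $\varphi'\in\Omega$ and a unit vector $u$ such that $\varphi'=\varphi$ on $C$ and $(\varphi'-\varphi)(u)>\sigma$.*

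*Proof.* By Theorem 2.1, there are $\sigma>0$ and a nonempty weak\* compact set $V\subset\frac\varepsilon4\mathbb B^*$ whose nonempty relatively open subsets all have diameter greater than $4\sigma$. Let

$$\Omega=\{\psi+\zeta:\ \psi\in V,\ \|\zeta\|<\varepsilon/4\}.$$

Given $\varphi=\psi+\zeta\in\Omega$, put $\eta=\min\{\sigma,\varepsilon/4-\|\zeta\|\}$. There is $\psi'\in V$ with $\|\psi'-\psi\|>2\sigma$ such that the restriction of $\psi'-\psi$ to the span of $C$ has norm less than $\eta$. Extend this restriction to $\zeta'\in X^*$ with $\|\zeta'\|<\eta$. Then $\varphi'=\psi'+\zeta-\zeta'$ belongs to $\Omega$, agrees with $\varphi$ on $C$, and satisfies $\|\varphi'-\varphi\|>\sigma$. $\square$

Fix $0<\varepsilon\le1/4$, the corresponding $\Omega$ and $\sigma$, and a unit vector $v\in X$. A *model* is a function $g=\varphi(\cdot)v+p$, where $\varphi\in\Omega$ and $p:X\to X$ is bounded and continuously differentiable, has finite-dimensional range, and satisfies $\|Dp\|_\infty\le\varepsilon/2$. Here $\|\cdot\|_\infty$ denotes the supremum over $X$. Every model satisfies $I-g\in\mathcal E_\varepsilon$.

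**Lemma 5.2.** *Let $g=\varphi(\cdot)v+p$ be a model with fixed point $\xi$. Let $C$ and $C'$ be finite sets with $\xi\notin C$, and put $S=\sum_{d\in C}\|d-\xi\|^{-1}$. Let $x\in X$, and let $\tau>0$ satisfy*

$$\tau S\le1/3,\qquad\|Dp\|_\infty+3\tau S\le\varepsilon/2.$$

*Then there are models $g^0=\varphi(\cdot)v+p'$ and $g^1=\varphi'(\cdot)v+p'$, with fixed points $\xi^0$ and $\xi^1$, such that:*

(i) *$g^0=g^1=g$ on $C$, $g^0(x)=g^1(x)$, and $\varphi'=\varphi$ on $C'$;*

(ii) *$\|p'-p\|_\infty\le2\tau$ and $\|Dp'-Dp\|_\infty\le3\tau S$;*

(iii) *$\frac23\tau\le\|\xi^i-\xi\|\le\frac43\tau$ for $i=0,1$, and $\|\xi^1-\xi^0\|\ge\frac45\sigma\tau$.*

*Proof.* Take $\varphi'$ and $u$ from Lemma 5.1 for the set $C\cup C'\cup\{\xi,x\}$. Let $\chi:\mathbb R\to[0,1]$ be a $C^1$ function with $|\chi'|\le2$ that equals $1$ on $(-\infty,1/3]$ and $0$ on $[1,\infty)$. For $d\in C$, choose $\psi_d\in\mathbb B^*$ with $\psi_d(d-\xi)=\|d-\xi\|$. Put

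$$h(y)=\prod_{d\in C}\chi\left(\frac{\psi_d(y-\xi)}{\|d-\xi\|}\right).$$

Then $h=0$ on $C$, $h(\xi+\tau u)=1$, and $\|Dh\|_\infty\le2S$.

Set $w=\xi+\tau u-g(\xi+\tau u)$ and $p'=p+h(\cdot)w$. Since $\|w\|\le\frac54\tau$, both (i) and (ii) hold. By construction $\xi^0=\xi+\tau u$, and

$$g^1(\xi^0)-\xi^0=\tau(\varphi'-\varphi)(u)\,v.$$

The norm of this vector lies between $\sigma\tau$ and $\tau/4$. As $g^1$ has Lipschitz constant $1/4$, we obtain $\frac45\sigma\tau\le\|\xi^1-\xi^0\|\le\tau/3$. This gives (iii). $\square$

A *one-evaluation method* for equations is any sequence of maps $\Theta_k:X^{k+2}\to X$, applied as

$$x_{k+1}=\Theta_k\big(x_0,f(x_0),\dots,f(x_k)\big).$$

No continuity or other structure is required of these maps.

**Theorem 5.3.** *Suppose that $X$ is not Asplund, and let $0<\varepsilon\le1/4$. For every one-evaluation method there are $f\in\mathcal E_\varepsilon$, with zero $\bar x$, and starting points $a_m\to\bar x$, from none of which the method converges q-superlinearly to $\bar x$.*

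*Proof.* Let $m(1),m(2),\dots$ take every positive integer value infinitely often. Stage $n$ of the construction deals with the run that starts at $a_{m(n)}$. Run $m$ has a threshold $\gamma_m$, initially $\varepsilon2^{-m}/48$, which may be halved at later stages.

After stage $n$ we have a model $g_n=\varphi_n(\cdot)v+p_n$ with fixed point $\xi_n$, a finite set $C_n$ not containing $\xi_n$, and a closed ball $O_n$ with center $\xi_n$ and radius in $(0,2^{-n}]$. They will satisfy

$$\begin{gathered}C_n\supset C_{n-1},\qquad O_n\subset O_{n-1},\qquad g_n=g_{n-1}\text{ on }C_{n-1},\\ \varphi_n=\varphi_{n-1}\text{ on }C_{n-1}\cup\{\xi_0,\dots,\xi_{n-1}\}.\end{gathered} \tag{15}$$

Start with any $\varphi_0\in\Omega$, $p_0=0$, $C_0=\emptyset$ and $O_0=\mathbb B_1(0)$.

At stage $n$ put $m=m(n)$. If $a_m$ is not yet defined, choose it in $O_{n-1}$. Run the method from $a_m$ on $I-g_{n-1}$, and write $\rho_k=\|x_k-\xi_{n-1}\|$. We select an index $k$ larger than all those selected earlier for this run.

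*Case 1: all $\rho_k$ are positive, and $\rho_{k+1}>\gamma_m\rho_k$ infinitely often.* Select a sufficiently large $k$ with this property. Keep $g_n=g_{n-1}$ and put $\gamma=\gamma_m$.

*Case 2: otherwise.* We choose $k$ and $\tau>0$ so that $C=C_{n-1}\cup\{x_0,\dots,x_{k-1}\}$ does not contain $\xi_{n-1}$ and, with $S$ as in Lemma 5.2,

$$\rho_k\le\tau/2,\qquad\tau S\le4\gamma_m,\qquad\mathbb B_{2\tau}(\xi_{n-1})\subset O_{n-1}. \tag{16}$$

If some $\rho_k$ vanishes, take the first such $k$ and a small $\tau$. This index exceeds the earlier ones, because the iterates up to those indices belong to $C_{n-1}$. If no $\rho_k$ vanishes, then $\rho_{j+1}\le\gamma_m\rho_j$ for all large $j$. Hence

$$\rho_kS\le\frac{\gamma_m}{1-\gamma_m}+o(1)\quad\text{as }k\to\infty,$$

and we take $k$ large and $\tau=2\rho_k$.

Apply Lemma 5.2 with $x=x_k$ and $C'=C_{n-1}\cup\{\xi_0,\dots,\xi_{n-1}\}$, and then halve $\gamma_m$. By (16), this application increases $\|Dp\|_\infty$ by at most $12$ times the threshold in force. The increases over the whole construction total at most

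$$12\cdot2\sum_{m\ge1}\frac{\varepsilon2^{-m}}{48}=\frac\varepsilon2,$$

so the hypotheses of the lemma always hold.

On $I-g^0$ and $I-g^1$ the method produces the same points $x_0,\dots,x_k$ as before, followed by one common new point, which we now call $x_{k+1}$. By Lemma 5.2(iii), for at least one $i$ we have

$$\|x_{k+1}-\xi^i\|\ge\tfrac25\sigma\tau,\qquad0<\|x_k-\xi^i\|<2\tau.$$

Put $g_n=g^i$ and $\gamma=\sigma/5$.

In both cases let $C_n=C_{n-1}\cup\{x_0,\dots,x_k\}$. Then $\xi_n\notin C_n$. Indeed, in Case 2 we have $\xi_n\ne x_k$, and $g_n$ agrees on $C$ with $g_{n-1}$, which fixes no point of $C$. Moreover, $\xi_n$ is interior to $O_{n-1}$. We can therefore choose $O_n$ so that (15) holds and

$$\|x_{k+1}-z\|>\gamma\|x_k-z\|\quad\text{for all }z\in O_n. \tag{17}$$

We now pass to the limit. By (16) and Lemma 5.2(ii), both $p_n$ and $Dp_n$ converge uniformly. The limit $p$ is continuously differentiable, with compact derivatives of norm at most $\varepsilon/2$. Let $\varphi$ be a weak\* cluster point of $\varphi_n$, and put $g=\varphi(\cdot)v+p$. Then $f=I-g\in\mathcal E_\varepsilon$.

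By (15), $g=g_n$ on $C_n$ and $\varphi(\xi_n)=\varphi_n(\xi_n)$. Hence $f(\xi_n)=p_n(\xi_n)-p(\xi_n)\to0$. The common point $\bar x$ of the balls $O_n$ is thus the zero of $f$, and $a_m\to\bar x$.

The run from $a_m$ on $f$ reproduces every pair $x_k,x_{k+1}$ selected for it, so (17) holds with $z=\bar x$. If Case 2 occurs infinitely often for this run, then (17) holds infinitely often with $\gamma=\sigma/5$. Otherwise $\gamma_m$ has a final positive value, and (17) holds infinitely often with that value. Either way, q-superlinear convergence fails. $\square$

The function just constructed is only known to be of class $C^1$, and Proposition 4.3 shows that one extra evaluation removes the obstruction. For generalized equations, update rules face an obstruction that neither smoothness nor extra evaluations remove.

Fix $B_0$. An *update rule* is a deterministic procedure that receives $x_0,\dots,x_k$, evaluates $f$ at finitely many points of its choice, possibly adaptively, and returns $B_k$. It has no access to $F$. Call the rule *bounded* if, for each $\varepsilon>0$, its outputs are uniformly bounded over all linear $f$ with $\|Df-B_0\|\le\varepsilon$ and all lists of iterates with nonzero steps. By (8), the update (7) is bounded.

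**Theorem 5.4.** *Suppose that $X$ is not Asplund and $Y\ne\{0\}$. For every bounded update rule and every $\varepsilon>0$ there is a problem* (1) *such that:*

(i) *$f$ is linear, and $Df-B_0$ has rank at most one and norm at most $\varepsilon$;*

(ii) *$(f+F)^{-1}$ is a function on $Y$ with Lipschitz constant at most $\varepsilon$;*

(iii) *there are starting points arbitrarily close to the solution $\bar x$ from which* (2) *generates a unique sequence, and for this sequence $\|x_k-\bar x\|^{1/k}$ has a limit in $(0,1)$.*

*Proof.* Take $\Omega$ and $\sigma$ from Lemma 5.1, and a unit vector $v\in Y$. Let $N>0$ bound $\|A-B\|$ whenever $\|A-B_0\|\le\varepsilon$ and $B$ is an output of the rule for $f=A$, including $B=B_0$. Choose $\theta>0$ so that

$$\theta\le\min\Big\{\frac13,\frac\sigma{16N}\Big\},\qquad\lambda:=\frac{32\theta}\sigma\le\min\Big\{\varepsilon,\frac1{2N}\Big\}.$$

Write each $n\ge1$ as $n=2^m(2k+1)$, and put $n^+=n+2^{m+1}$. We construct points $a_n$, of which $a_n$ will be iterate $k$ of run $m$.

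Start with $a_1=0$ and any $\varphi_1\in\Omega$. Given $a_1,\dots,a_n$ and $\varphi_n$, apply the rule to $B_0+\varphi_n(\cdot)v$ and the iterates $a_{2^m},a_{3\cdot2^m},\dots,a_n$. Call the output $B^{(n)}$.

Apply Lemma 5.1 to $\varphi_n$ and the set consisting of all evaluation points used so far and the vectors $u^1,\dots,u^{n-1}$. It gives $\varphi'$ and a unit vector $u^n$. One of $\varphi_n$ and $\varphi'$, which we call $\varphi_{n+1}$, satisfies

$$\|(B_0-B^{(n)})u^n+\varphi_{n+1}(u^n)v\|>\sigma/2.$$

Set $a_{n+1}=a_n+\theta^nu^n$.

Let $\varphi$ be a weak\* cluster point of $\varphi_n$, and put $f=A=B_0+\varphi(\cdot)v$. The rule returns the same operators $B^{(n)}$ for this $f$, and $\|(A-B^{(n)})u^n\|>\sigma/2$. With $\bar x=\lim a_n$ we have

$$\tfrac12\theta^n\le\|a_n-\bar x\|\le\tfrac32\theta^n,\qquad\|a_{n^+}-a_n-\theta^nu^n\|\le2\theta^{n+1}. \tag{18}$$

Hence the numbers $t_n=\|(A-B^{(n)})(a_{n^+}-a_n)\|$ satisfy $\sigma\theta^n/4\le t_n\le2N\theta^n$. In particular, $t_{n+1}\le t_n/2$.

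Define $\Gamma:[0,\infty)\to X$ by $\Gamma(0)=\bar x$ and $\Gamma(t_n)=a_{n^+}$, affinely between consecutive nodes and constant beyond $t_1$. By (18), its slope on $[t_{n+1},t_n]$ is at most

$$\frac{4\theta^{n+1}}{\sigma\theta^n/8}=\lambda.$$

Thus $G(y)=\Gamma(\|y\|)$ has Lipschitz constant $\lambda$. Put $F(x)=G^{-1}(x)-Ax$. This mapping has closed graph, and $(f+F)^{-1}=G$. So (i) and (ii) hold, and the solution is $\bar x$.

The subproblem (2) at $a_n$ with operator $B^{(n)}$ is equivalent to

$$x=G\big((A-B^{(n)})(x-a_n)\big).$$

The right side is a contraction in $x$, and $a_{n^+}$ is its fixed point. The run starting at $a_{2^m}$ is therefore $x_k=a_{2^m(2k+1)}$. Now (iii) follows from (18). $\square$

We can now state the characterization.

**Theorem 5.5.** *For a Banach space $X$ the following are equivalent.*

(a) *$X$ is Asplund.*

(b) *For every Banach space $Y$ there is a deterministic method that has access to $B_0$ and $F$, evaluates $f$ only at its iterates, and converges q-superlinearly to a solution from all points near $\bar x$ whenever* (A) *and* (B) *hold and $\|B_0-Df(\bar x)\|<1/(24\lambda)$.*

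(c) *There is a one-evaluation method that converges locally and q-superlinearly to the zero of every $f\in\mathcal E_{1/32}$.*

(d) *For every separable $Y$ with the bounded approximation property and every $B_0$, there is a bounded update rule with the local q-superlinear convergence property of Theorem 3.3, for some constant $b$.*

*Proof.* Theorem 4.2, with a fixed choice of almost nearest solutions, shows that (a) implies (b). For (b)$\Rightarrow$(c), take $Y=X$, $F=0$, $B_0=I$ and $\lambda=32/31$. Theorem 5.3 shows that (c) implies (a). Theorem 3.3 and (8) show that (a) implies (d). Finally, (d) implies (a) by Theorem 5.4, with $Y=\mathbb R$ and $24b\varepsilon^2<1$. $\square$

Combined with Proposition 4.3, this settles how many evaluations per step, counting the one at the iterate, are needed for local q-superlinear convergence on $\mathcal E_{1/32}$. The number is one if $X$ is Asplund and two if it is not.

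## 6 Two examples

The first example is a problem with pointwise bounds. Let $X=Y$ be $L^p(0,1)$ or $\ell_p$, with $1<p<\infty$. Let $F(x)$ be the set of $v\in X$ such that $v(t)$ is normal to $[-1,1]$ at $x(t)$ for almost every $t$. Then $\Pi=(I+F)^{-1}$ is pointwise truncation to $[-1,1]$, which is nonexpansive.

For $f=I-g\in\mathcal E_\varepsilon$, the contraction principle shows that $(f+F)^{-1}$ is a function with Lipschitz constant $1/(1-\varepsilon)$. Theorem 4.2 applies with $B_0=I$ when $\varepsilon<1/25$, and the subproblem (11) has the explicit solution

$$d_{i+1}=\Pi\big(g(x_k)-M_k(d_i)\big)-x_k.$$

If $Dg$ is Hölder continuous and $\varepsilon<1/(24b+1)$, Theorem 3.3 applies as well. The selections in (7) can then be taken to be the least-norm solutions described after Lemma 2.2.

The initial error in such problems need not be continuous with respect to any auxiliary inner product. On $\ell_p$ with $p\ne2$, let $Dg$ be the compact diagonal operator with entries $\varepsilon/\log(i+2)$, $i\ge1$. If it factored through a Hilbert space, the identity of $\ell_p^n$ would do so with constant $O(\log n)$. This is impossible, because the Banach–Mazur distance from $\ell_p^n$ to $\ell_2^n$ is $n^{|1/2-1/p|}$.

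The second example explains why we did not imitate Broyden's formula. In a Hilbert space, Broyden's update $B_+$ of $B$ for the data $(s,y)$ satisfies $B_+s=y$ and

$$\|B_+-A\|\le\|B-A\|\quad\text{for every }A\text{ with }As=y. \tag{19}$$

This inequality underlies the bounded deterioration estimate in [3].

Suppose that $\dim X\ge3$, $Y=\mathbb R$, and some secant update satisfies (19). Given $s\ne0$, take $B=0$ and $y=1$, and write $\psi=B_+$. By (19) and homogeneity,

$$\|\varphi-\varphi(s)\psi\|\le\|\varphi\|\quad\text{for all }\varphi\in X^*.$$

Thus $x\mapsto x-\psi(x)s$ is a norm-one projection with kernel $\mathbb Rs$. Equivalently, $\|h\|\le\|h+ts\|$ for all $t\in\mathbb R$ and all $h$ in the hyperplane $\ker\psi$. By a theorem of James [16], a space of dimension at least three that has such a hyperplane for every $s$ is an inner product space. So the monotonicity (19) is confined to Hilbert spaces, while Proposition 3.2 provides norm convergence and the Dennis–Moré condition in every Asplund space.

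## References

[1] S. Adly, H. V. Ngai, Quasi-Newton methods for solving nonsmooth equations: generalized Dennis–Moré theorem and Broyden's update. *J. Convex Anal.* **25** (2018), 1075–1104.

[2] R. Andreani, R. M. Carvalho, L. D. Secchin, G. N. Silva, Convergence of quasi-Newton methods for solving constrained generalized equations. *ESAIM Control Optim. Calc. Var.* **28** (2022), Article 32.

[3] F. J. Aragón Artacho, A. Belyakov, A. L. Dontchev, M. López, *Local convergence of quasi-Newton methods under metric regularity*. Research Report 2013-10, Vienna University of Technology, 2013.

[4] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff, A theory of universal learning. arXiv:2011.04483.

[5] C. G. Broyden, A class of methods for solving nonlinear simultaneous equations. *Math. Comp.* **19** (1965), 577–593.

[6] R. Cibulka, A. L. Dontchev, A. Y. Kruger, Strong metric subregularity of mappings in variational analysis and optimization. *J. Math. Anal. Appl.* **457** (2018), 1247–1282.

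[7] M. Cúth, M. Fabian, Asplund spaces characterized by rich families and separable reduction of Fréchet subdifferentiability. *J. Funct. Anal.* **270** (2016), 1361–1378.

[8] J. E. Dennis, Jr., J. J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.* **28** (1974), 549–560.

[9] R. Deville, G. Godefroy, V. Zizler, *Smoothness and Renormings in Banach Spaces*. Longman, 1993.

[10] R. Deville, É. Matheron, Infinite games, Banach space geometry and the eikonal equation. *Proc. London Math. Soc.* **95** (2007), 49–68.

[11] A. L. Dontchev, Generalizations of the Dennis–Moré theorem. *SIAM J. Optim.* **22** (2012), 821–830.

[12] D. M. Gay, R. B. Schnabel, Solving systems of nonlinear equations by Broyden's method with projected updates. In *Nonlinear Programming 3*, Academic Press, 1978, 245–281.

[13] N. Ghoussoub, B. Maurey, W. Schachermayer, Slicings, selections and their applications. *Canad. J. Math.* **44** (1992), 483–504.

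[14] A. Griewank, The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces. *SIAM J. Numer. Anal.* **24** (1987), 684–705.

[15] D. M. Hwang, C. T. Kelley, Convergence of Broyden's method in Banach spaces. *SIAM J. Optim.* **2** (1992), 505–532.

[16] R. C. James, Inner products in normed linear spaces. *Bull. Amer. Math. Soc.* **53** (1947), 559–564.

[17] U. Jang, E. K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947.

[18] W. B. Johnson, H. P. Rosenthal, M. Zippin, On bases, finite dimensional decompositions and weaker structures in Banach spaces. *Israel J. Math.* **9** (1971), 488–506.

[19] C. T. Kelley, E. W. Sachs, A new proof of superlinear convergence for Broyden's method in Hilbert space. *SIAM J. Optim.* **1** (1991), 146–150.

[20] I. Namioka, R. R. Phelps, Banach spaces which are Asplund spaces. *Duke Math. J.* **42** (1975), 735–750.

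[21] A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[22] A. Pełczyński, Any separable Banach space with the bounded approximation property is a complemented subspace of a Banach space with a basis. *Studia Math.* **40** (1971), 239–243.

[23] E. W. Sachs, Broyden's method in Hilbert space. *Math. Programming* **35** (1986), 71–82.

[24] C. Stegall, The Radon–Nikodým property in conjugate Banach spaces. *Trans. Amer. Math. Soc.* **206** (1975), 213–223.
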